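\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\vphi{\varphi}
\def\tpi{\widetilde{\pi}}
\newcommand{\dv}[1]{\,{\mathrm d}#1}
\newcommand{\dual}[2]{\langle#1,#2\rangle}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\begin{document}
\title[Error bounds for discrete optimal transport]{A short proof of a
corrected error bound for discretized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 65K10, 65D05}
\begin{abstract}
Bartels and Hertzog state that moving the marginals of a transport problem
to the nodes of a triangulation changes the optimal cost by $O(h^{1+\a})$
whenever the cost function belongs to $C^{1,\a}$. We show that this is false
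for every $\a>0$ unless the marginals are restricted. For marginals with
bounded densities we prove the estimate by a short argument based on duality
and a second difference. It applies in all dimensions, on arbitrary
triangulations, and to discontinuous transport maps. For $\a<1$ the
estimate extends to densities in $L^p$ with $p>1/(1-\a)$, and this
threshold cannot be lowered.
\end{abstract}
\keywords{Optimal transport, error bounds, nodal interpolation, duality,
semiconcavity}
\maketitle

\section{Introduction}
An {\em optimal transport} problem asks for the cheapest coupling of two
probability measures $\mu$ and $\nu$, where prices are set by a cost
function~$c$. Distributing both measures to the nodes of triangulations of
mesh-size~$h$, with the nodal basis functions as weights, turns it into a
finite linear program. Let $V$ and $V_h$ be the two optimal values. The main
theoretical result of Bartels and Hertzog~\cite[Proposition~3.1]{BH17}
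asserts that, for arbitrary marginals and $\a\in[0,1]$,
\begin{equation}\label{eq:claim}
|V-V_h| \le c_{\cI}\, h^{1+\a}\,\|c\|_{C^{1,\a}(X\times Y)}
\end{equation}
with an interpolation constant $c_{\cI}$.

{\em In this generality the assertion is false, so we cannot prove it as
stated.} For the quadratic cost on $[-1,1]$, the marginals $\d_0$ and
$(\d_{-1}+\d_1)/2$ give $V-V_h=h/2-h^2/8$ whenever the origin is the midpoint
of an element of a uniform mesh, see Example~\ref{ex:atoms}. The bound on
$V_h-V$ in~\cite{BH17} is correct, but the bound on $V-V_h$ uses a competitor
that is not a nonnegative measure. That argument fails even for smooth
densities, see Remark~\ref{rem:gap}.

We prove the following parts of~\eqref{eq:claim}. The case $\a=0$ and the
bound on $V_h-V$ hold for all marginals. The complete estimate holds for all
$\a\in[0,1]$ if the marginals have bounded densities, with a constant
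proportional to their bounds. This covers every test problem of~\cite{BH17}.
For $0<\a<1$ densities in $L^p$ suffice if $p>1/(1-\a)$. For $0<\a\le 1$ the
rate fails in $L^p$ whenever $1\le p<1/(1-\a)$, where $1/0=\infty$.

The proof for bounded densities rests on one observation. Up to
$O(h^{1+\a})$, the interpolation error of a dual solution is bounded by its
second differences on a stencil that is {\em the same at every point},
whatever the triangulation looks like. The integral of a second difference
is a boundary term. Apart from Kantorovich duality, we only need Taylor's
formula.

We are not aware of an earlier valid proof of~\eqref{eq:claim} for this class
of data. Related estimates are known for other discretizations.
Frungillo~\cite{Fru24} bounds the error of cellwise lumping by the modulus of
continuity of~$c$. Alfonsi, Coyaud, Ehrlacher, and
Lombardi~\cite[Section~5.2]{ACEL21} obtain second order for a moment
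relaxation with piecewise affine test functions, in one dimension and under
assumptions on the marginals. Jacobs and Phillips~\cite{JP26} obtain
superlinear rates for the quadratic cost on Cartesian grids. They assume
positive H\"older continuous densities and use boundary regularity of the
transport map.

Several ingredients of our argument are borrowed. Comparing optimal values
by exchanging dual solutions is standard, and so is the semiconcavity of these
solutions, cf.~\cite{GM96,Vil09}. That nodal weights preserve barycenters is
also the basis of dual quantization~\cite{PW12}. Closest in spirit are the
estimates of Carlier, Delalande, and M\'erigot~\cite{CDM24} and of
Ford~\cite[Theorem~2.2]{For26} for the mean oscillation of the subdifferential
of a convex function. Ford controls this oscillation by the distributional
Laplacian, using a Poincar\'e inequality in $BV$, and then integrates by
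parts. Our stencil is an elementary counterpart of that argument which also
works for $\a<1$. None of these estimates is used below.

Section~\ref{sec:ot} fixes the notation and recalls duality.
Section~\ref{sec:error} contains the corrected estimate and its entire proof.
The remaining sections determine how far its hypothesis can be weakened:
Section~\ref{sec:unbounded} treats unbounded densities and
Section~\ref{sec:examples} gives the counterexamples.

\section{Discretized Optimal Transport}\label{sec:ot}
This section introduces the two minimization problems and the dual formulation
that they share.

\subsection{General formulation}
Let $X,Y\subset\R^d$ be finite unions of closed $d$-simplices. They need not
be convex or connected. For probability measures $\mu$ on $X$ and $\nu$ on $Y$
we set
\[
V(\mu,\nu)=\min_\pi \iint_{X\times Y} c(x,y)\dv{\pi(x,y)},
\]
where $\pi$ ranges over the nonnegative measures with marginals $\mu$
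and~$\nu$. We assume that $c\in C^{1,\a}(X\times Y)$ with $\a\in[0,1]$ and
abbreviate
\[
K=\|c\|_{C^{1,\a}(X\times Y)}
=\sup|c|+\sup|\nabla c|
+\sup_{\xi\ne\eta}\frac{|\nabla c(\xi)-\nabla c(\eta)|}{|\xi-\eta|^\a}.
\]
The Lebesgue measure of a set $E$ is $|E|$, and $C$ denotes constants that
depend only on $X$ and~$Y$.

\subsection{Discretization}
We choose conforming triangulations of $X$ and $Y$ whose elements have
diameter at most $h$, where
$h\le \ell=\max\{\operatorname{diam}X,\operatorname{diam}Y\}$. No shape
regularity is required. On either set, $\vphi_z$ is the continuous, piecewise
affine basis function of the node $z$, and $\cI_h u=\sum_z u(z)\vphi_z$. We have
\begin{equation}\label{eq:bary}
\vphi_z\ge0,\qquad \sum_z\vphi_z(x)=1,\qquad \sum_z\vphi_z(x)(z-x)=0,
\end{equation}
and $\vphi_z(x)>0$ implies that $x$ and $z$ belong to a common element.
As in~\cite{BH17}, the discrete marginals are
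\[
\mu_h=\sum_z\dual{\mu}{\vphi_z}\,\d_z,\qquad
\nu_h=\sum_z\dual{\nu}{\vphi_z}\,\d_z,
\]
so that $\dual{\mu_h}{u}=\dual{\mu}{\cI_h u}$ and likewise for $\nu_h$.
We write $V=V(\mu,\nu)$ and $V_h=V(\mu_h,\nu_h)$.

\subsection{Duality}
Functions $\phi\in C(X)$ and $\psi\in C(Y)$ form a {\em conjugate pair} if
\begin{equation}\label{eq:conj}
\phi(x)=\min_{y\in Y}\big(c(x,y)-\psi(y)\big),\qquad
\psi(y)=\min_{x\in X}\big(c(x,y)-\phi(x)\big).
\end{equation}
Kantorovich duality, cf.~\cite[Theorem~5.10]{Vil09}, states that for compact
$X$ and $Y$, continuous $c$, and arbitrary probability measures we have
\begin{equation}\label{eq:dual}
V(\mu,\nu)=\max\big\{\dual{\mu}{\phi}+\dual{\nu}{\psi}:
(\phi,\psi)\text{ is a conjugate pair}\big\}.
\end{equation}
The admissible set does not depend on the marginals, and the formula applies
in particular to $\mu_h$ and~$\nu_h$.

\section{Error analysis}\label{sec:error}
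Our main result is the following corrected form of~\eqref{eq:claim}.

\begin{proposition}\label{prop:main}
Let $c\in C^{1,\a}(X\times Y)$ with $\a\in[0,1]$. For all probability measures
$\mu$ and $\nu$ we have
\begin{equation}\label{eq:general}
-2Kh^{1+\a}\le V-V_h\le 2Kh.
\end{equation}
If $\mu$ and $\nu$ have densities $f\in L^\infty(X)$ and $g\in L^\infty(Y)$, then
\begin{equation}\label{eq:main}
|V-V_h|\le C\big(\|f\|_{L^\infty}+\|g\|_{L^\infty}\big)\,
h^{1+\a}\,\|c\|_{C^{1,\a}(X\times Y)}.
\end{equation}
\end{proposition}

\begin{proof}
(i) Write $Ru=u-\cI_h u$. Let $(\phi,\psi)$ and $(\phi_h,\psi_h)$ be
maximizers in~\eqref{eq:dual} for $V$ and $V_h$, respectively. Testing each
problem with the maximizer of the other one gives
\begin{equation}\label{eq:sandwich}
\dual{\mu}{R\phi_h}+\dual{\nu}{R\psi_h}\le V-V_h\le
\dual{\mu}{R\phi}+\dual{\nu}{R\psi}.
\end{equation}
By symmetry it suffices to estimate $R\phi$ for the first function $\phi$ of
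an arbitrary conjugate pair.

(ii) If $y$ attains the minimum that defines $\phi(x)$ in~\eqref{eq:conj},
then $\phi(z)-\phi(x)\le c(z,y)-c(x,y)$ for all $z\in X$. Hence $\phi$ is
$K$-Lipschitz on every segment $[x,z]\subset X$, and on such a segment
\[
\phi(z)\le\phi(x)+\nabla_xc(x,y)\cdot(z-x)+K|z-x|^{1+\a}.
\]
For a convex combination $x=\sum_i\lambda_iz_i$ with $[x,z_i]\subset X$ the
linear terms cancel, so that
\begin{equation}\label{eq:jensen}
\sum_i\lambda_i\phi(z_i)\le\phi(x)+K\sum_i\lambda_i|z_i-x|^{1+\a}.
\end{equation}
With the weights $\vphi_z(x)$, this inequality and the Lipschitz bound yield
\begin{equation}\label{eq:pointwise}
-Kh^{1+\a}\le R\phi\le Kh\quad\text{in }X.
\end{equation}
Together with~\eqref{eq:sandwich} this proves~\eqref{eq:general}.

(iii) Set $s=dh$ and $v_k=se_k$, where $e_1,\dots,e_d$ is the canonical basis.
Let $X_s$ be the set of points $x$ with $\overline{B}_s(x)\subset X$. For
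$x\in X_s$, every node $z$ with $\vphi_z(x)>0$ satisfies $|z-x|\le h$ and is
therefore a convex combination of the $2d$ points $x\pm v_k$:
\[
z=\sum_{k,\pm}\lambda_k^\pm(z)\,(x\pm v_k),\qquad
\lambda_k^\pm(z)=\frac1{2d}\Big(1\pm\frac{(z-x)\cdot e_k}{h}\Big).
\]
All of these points lie in $\overline{B}_s(x)$, and~\eqref{eq:jensen} shows that
\[
\sum_{k,\pm}\lambda_k^\pm(z)\,\phi(x\pm v_k)\le\phi(z)+K(2s)^{1+\a}.
\]
We multiply by $\vphi_z(x)$ and sum over $z$. By~\eqref{eq:bary} each weight
$\lambda_k^\pm$ averages to $1/(2d)$. With $D_k(x)=\phi(x)-\phi(x-v_k)$ the
result reads
\begin{equation}\label{eq:stencil}
R\phi(x)\le\frac1{2d}\sum_{k=1}^d\big(D_k(x)-D_k(x+v_k)\big)+K(2s)^{1+\a}
\quad\text{for }x\in X_s.
\end{equation}

(iv) Since $\partial X$ is contained in finitely many hyperplanes, the layer
$L=X\setminus X_s$ satisfies $|L|\le Cs$. The sets $X_s$ and $X_s+v_k$ are
subsets of $X$ with volume $|X|-|L|$, so their symmetric difference has volume
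at most $2|L|$. On both sets we have $|D_k|\le Ks$, whence
\[
\int_{X_s}\big(D_k(x)-D_k(x+v_k)\big)\dv{x}
=\int_{X_s}D_k\dv{x}-\int_{X_s+v_k}D_k\dv{x}\le 2Ks|L|.
\]
Using~\eqref{eq:stencil} in $X_s$ and~\eqref{eq:pointwise} in $L$ we find that
\[
\int_X R\phi\dv{x}\le Ks|L|+K(2s)^{1+\a}|X|+Kh|L|\le CKh^{1+\a}.
\]
By~\eqref{eq:pointwise} we have $|R\phi|\le R\phi+2Kh^{1+\a}$, and hence
$\|R\phi\|_{L^1(X)}\le CKh^{1+\a}$. Inserting this bound for all four functions
in~\eqref{eq:sandwich} proves~\eqref{eq:main}.
\end{proof}

No regularity of the optimal plan and no lower bound on the densities enter
the proof.

\begin{remark}
After normalization of the total mass, the four test problems
in~\cite[Section~5]{BH17} have bounded densities. This includes the problem
with a disconnected target and a discontinuous transport map. For their costs
$|x-y|^q/q$, Proposition~\ref{prop:main} gives the order $h^{3/2}$ if $q=3/2$
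and the order $h^2$ if $q\in\{2,3\}$.
\end{remark}

\section{Unbounded densities}\label{sec:unbounded}
For $0<\a<1$ the same stencil covers a larger class of marginals. For a
probability density $f$ we use the Lorentz-type quantity
\[
[f]_\a=\int_0^\infty|\{f>t\}|^{1-\a}\dv{t}.
\]
It is finite if $f\in L^p(X)$ with $p>1/(1-\a)$, because
$|\{f>t\}|\le\min\{|X|,\,t^{-p}\|f\|_{L^p}^p\}$.

\begin{proposition}\label{prop:lp}
Let $c\in C^{1,\a}(X\times Y)$ with $0<\a<1$. If $\mu$ and $\nu$ have densities
$f$ and $g$, then
\[
|V-V_h|\le C\big([f]_\a+[g]_\a\big)\,h^{1+\a}\,\|c\|_{C^{1,\a}(X\times Y)}.
\]
\end{proposition}

\begin{proof}
We keep the notation of the previous proof.

(i) Fix $k$ and write $v=v_k$, $D=D_k$, and $w(x)=D(x)-D(x+v)$. Let
$x_1,\dots,x_n\in X_s$ be distinct points of a progression $x+\Z v$, listed in
increasing order, with $[x_1,x_n]\subset X$. Then
\[
\sum_{i=1}^n w(x_i)=D(x_1)-D(x_n+v)
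+\sum_{i=1}^{n-1}\big(D(x_{i+1})-D(x_i+v)\big).
\]
Set $r_i=|x_{i+1}-x_i|\ge s$ and $\theta=s/r_i$. We apply~\eqref{eq:jensen} to
\[
x_i+v=(1-\theta)x_i+\theta x_{i+1},\qquad
x_{i+1}-v=\theta x_i+(1-\theta)x_{i+1},
\]
and add the two inequalities to obtain
\[
D(x_{i+1})-D(x_i+v)\le
2K\big((1-\theta)s^{1+\a}+\theta(r_i-s)^{1+\a}\big)\le4Ksr_i^\a.
\]
Since $\sum_i r_i\le\ell$, H\"older's inequality gives
\begin{equation}\label{eq:line}
\sum_{i=1}^n w(x_i)\le 2Ks+4Ks\,\ell^\a n^{1-\a}\le CKs\,n^{1-\a}.
\end{equation}
The number of segments in which a line meets $X$ is bounded by the number of
simplices in any fixed decomposition of $X$. After enlarging $C$, the bound
$CKs\,n^{1-\a}$ thus holds without the condition $[x_1,x_n]\subset X$.

(ii) Let $E\subset X$ be measurable. For $x$ in the slab
$S=\{0\le x\cdot e_k<s\}$ let $n(x)$ be the number of points of $x+\Z v$ in
$E\cap X_s$. Then $\int_Sn\dv{x}\le|E|$, and $n$ vanishes outside a set of
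volume at most $s\ell^{d-1}$. By~\eqref{eq:line} and H\"older's inequality,
\[
\int_{E\cap X_s}w\dv{x}\le CKs\int_S n^{1-\a}\dv{x}
\le CKs^{1+\a}|E|^{1-\a}.
\]
Moreover, $|E\cap L|\le(Cs)^\a|E|^{1-\a}$ and $|E|\le|X|^\a|E|^{1-\a}$.
Hence~\eqref{eq:pointwise} and~\eqref{eq:stencil} imply that
\[
\int_E|R\phi|\dv{x}\le\int_E\big(R\phi+2Kh^{1+\a}\big)\dv{x}
\le CKh^{1+\a}|E|^{1-\a}.
\]
Choosing $E=\{f>t\}$ and integrating over $t>0$ gives
$\dual{\mu}{|R\phi|}\le CKh^{1+\a}[f]_\a$. The assertion follows
from~\eqref{eq:sandwich}.
\end{proof}

\section{Counterexamples}\label{sec:examples}
We now show that a restriction on the marginals is necessary. In both examples
the cost is $c(x,y)=|x-y|^2/2$, which belongs to every class $C^{1,\a}$. The
interval $X=[-1,1]$ is divided into an odd number of elements of length $h$,
so that $[-h/2,h/2]$ is an element. The marginals do not depend on~$h$.

\begin{example}[Splitting an atom]\label{ex:atoms}
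Let $Y=X$ carry the same mesh, and let $\mu=\d_0$ and
$\nu=(\d_{-1}+\d_1)/2$. Then $V=1/2$, while
\[
\mu_h=(\d_{-h/2}+\d_{h/2})/2,\qquad\nu_h=\nu.
\]
The supports of $\mu_h$ and $\nu_h$ have distance $1-h/2$, and sending
$\pm h/2$ to $\pm1$ moves all mass by exactly this distance. Therefore
\[
V-V_h=\frac12-\frac12\Big(1-\frac h2\Big)^2=\frac h2-\frac{h^2}8.
\]
Thus~\eqref{eq:claim} fails for every $\a>0$, even if the constant may depend
on the marginals, and the first-order bound in~\eqref{eq:general} has the
optimal order.
\end{example}

Absolute continuity does not restore the rate. The next example places a power
singularity at a kink of the dual solution, a combination that also appears
in~\cite[Remark~2.3]{For26}.

\begin{example}[Unbounded density]\label{ex:density}
For $0<\b<1$ let $f(x)=(\b/2)|x|^{\b-1}$. On $Y=[-2,2]$ let $g(y)=1/2$ for
$|y|\ge1$ and $g(y)=0$ otherwise. We use any mesh of $Y$ with elements of
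length at most $h$ and with nodes at~$\pm1$.

The monotone plan $\pi$ is optimal, cf.~\cite[Theorem~2.18]{Vil03}. It sends
$(0,1]$ to $[1,2]$ and $[-1,0)$ to $[-2,-1]$. The plan with mass
$\dual{\pi}{\vphi_x\otimes\vphi_y}$ at each pair of nodes $(x,y)$ has marginals
$\mu_h$ and $\nu_h$. Its cost is at most $V+h^2/4$, because tensor product
interpolation reproduces $xy$ and increases each of $x^2/2$ and $y^2/2$ by at
most $h^2/8$. This plan gives the mass
\[
m=\int_0^{h/2}\Big(\frac12-\frac xh\Big)f(x)\dv{x}=\frac{(h/2)^\b}{4(1+\b)}
\]
to each of the sets $\{-h/2\}\times[1,2]$ and $\{h/2\}\times[-2,-1]$. Applying
$(x,y)\mapsto(-x,y)$ to these two portions preserves the marginals and saves
$h|y|\ge h$ per unit mass. Consequently,
\[
V-V_h\ge2mh-\frac{h^2}4=\frac{(h/2)^{1+\b}}{1+\b}-\frac{h^2}4.
\]
Given $0<\a\le1$ and $1\le p<1/(1-\a)$, we choose $\b$ with $1-1/p<\b<\a$.
Then $f\in L^p(X)$ and $g\in L^\infty(Y)$, but $(V-V_h)/h^{1+\a}\to\infty$.
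\end{example}

For $\a=1$, boundedness in Proposition~\ref{prop:main} thus cannot be replaced
by integrability to any finite power, not even for one of the two densities.
For $0<\a<1$ the threshold $1/(1-\a)$ is sharp. At that exponent we make no
claim beyond Proposition~\ref{prop:lp}. We conclude by locating the gap in the
original argument.

\begin{remark}\label{rem:gap}
Part~(ii) of the proof of~\cite[Proposition~3.1]{BH17} starts from an optimal
discrete plan $\pi_h$ and takes
\[
\tpi=\pi_h+\mathrm{d}x\otimes(\nu-\nu_h)+(\mu-\mu_h)\otimes\mathrm{d}y
\]
as a competitor for $V$. If $\cN_X$ and $\cN_Y$ are the sets of nodes, then
\[
\tpi\big(\cN_X\times(Y\setminus\cN_Y)\big)=\big(\mu(\cN_X)-1\big)|Y|.
\]
This number is negative unless $\mu$ is concentrated on the nodes, so $\tpi$ is
never a transport plan when $\mu$ has a density. The result on active sets
in~\cite[Proposition~4.1]{BH17} does not use this construction and is not
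affected.
\end{remark}

\begin{thebibliography}{ACEL21}

\bibitem[ACEL21]{ACEL21}
A.~Alfonsi, R.~Coyaud, V.~Ehrlacher, and D.~Lombardi,
\emph{Approximation of optimal transport problems with marginal moments
constraints}, Math. Comp. \textbf{90} (2021), 689--737; arXiv:1905.05663.

\bibitem[BH17]{BH17}
S.~Bartels and S.~Hertzog,
\emph{Error bounds for discretized optimal transport and its reliable efficient
numerical solution}, arXiv:1710.04888, 2017. All statements about this work
refer to the arXiv version.

\bibitem[CDM24]{CDM24}
G.~Carlier, A.~Delalande, and Q.~M\'erigot,
\emph{Quantitative stability of the pushforward operation by an optimal
transport map}, arXiv:2401.01088, 2024.

\bibitem[For26]{For26}
W.~Ford,
\emph{Quantitative stability, coercivity and uniqueness of optimal transport
plans}, arXiv:2609.35574, 2026.

\bibitem[Fru24]{Fru24}
M.~Frungillo,
\emph{Discrete approximation of optimal transport on compact spaces},
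arXiv:2401.14538, 2024.

\bibitem[GM96]{GM96}
W.~Gangbo and R.~J. McCann,
\emph{The geometry of optimal transportation},
Acta Math. \textbf{177} (1996), 113--161.

\bibitem[JP26]{JP26}
P.~M. Jacobs and J.~M. Phillips,
\emph{Optimizing computational-statistical runtime for Wasserstein distance
estimation}, arXiv:2605.20122, 2026.

\bibitem[PW12]{PW12}
G.~Pag\`es and B.~Wilbertz,
\emph{Intrinsic stationarity for vector quantization: foundation of dual
quantization}, SIAM J. Numer. Anal. \textbf{50} (2012), 747--780.

\bibitem[Vil03]{Vil03}
C.~Villani, \emph{Topics in optimal transportation},
Graduate Studies in Mathematics, vol.~58, American Mathematical Society, 2003.

\bibitem[Vil09]{Vil09}
C.~Villani, \emph{Optimal transport: old and new},
Grundlehren der mathematischen Wissenschaften, vol.~338, Springer, 2009.

\end{thebibliography}
\end{document}
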